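\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath, amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\rvs}{\mathsf{S}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{OR Many-Access Channels\\ Without Occupancy Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an OR many-access channel, $N$ users become active independently and
the receiver observes the noiseless Boolean OR of their inputs. Suppose
that $N_a=\Theta(N^\beta)$ users are active on average, $0<\beta<1$, and
that each has $\Theta(N^\gamma)$ equiprobable messages, $\gamma\ge0$.
Zhang and Huang showed that the blocklength needed for vanishing error
probability, in units of $N_a\log_2N$, lies between $1-\beta+\gamma$ and
$(1+\gamma)/\ln2$. We give a short proof of both bounds over this whole
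range. With partitioned Bloom filters as inputs, achievability takes one
product of probabilities and one union bound, and the weight of the
received array plays no role. Further short arguments cover ordinary
Bloom filters and lower the upper bound to
$\max\{\beta,1-\beta+\gamma\}/\ln2$, a constant known from group testing.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A receiver that serves a very large population of mostly idle devices
must find out who is transmitting as well as what is transmitted. The
many-access formulation \cite{chen} asks how fast the blocklength has to
grow with the population. For the OR channel, Zhang and Huang answered
this question within a constant factor \cite[Props.~3 and~4]{zhang}. This
scaling law, their main result, is our subject. Their separate results
for a fixed number of users are not treated here.

The substance of the scaling law is the constant $1/\ln2$ in its upper
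bound. The earlier proofs of this constant that we know of in this regime
share one plan: condition on the number of occupied positions, compute
its mean, show that it concentrates, and carry the resulting slack
through the error analysis. The concentration comes from Azuma's
inequality in \cite{zhang}, where it is applied to each of two coding
phases. In group testing it comes from McDiarmid's inequality
\cite{ajs,jas} or, for a recent analysis of explicit codes, from a bound
for self-bounding functions \cite{tran}.

We show that all four steps can be dropped. If each hash function has its
own segment of the array, then a wrong codeword survives each segment
with probability at most one half, independently across segments, and a
union bound finishes the proof. This data structure is the partitioned
Bloom filter, and its false alarm formula is classical
\cite{mullin,almeida}. Our contribution is to derive the full scaling law
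from it, and to show that concentration of the weight is also unnecessary
for ordinary Bloom filters and for a stronger decoder.

Section \ref{sec:model} fixes the model. Sections \ref{sec:filter} and
\ref{sec:main} contain the whole proof of the scaling law. Section
\ref{sec:variants} gives three supplements, on which that proof does not
depend. Throughout, $\log$ is to base $2$.

\section{Preliminary of OR Many-access Channels}
\label{sec:model}

The model is that of \cite{zhang}. Each of $N$ users is independently
active with probability $N_a/N$, and each active user independently picks
one of $M$ messages uniformly. As $N\to\infty$,
\begin{equation}
\label{eqn:regime}
N_a=\Theta(N^\beta),\quad M=\Theta(N^\gamma),
\end{equation}
with $0<\beta<1$ and $\gamma\ge0$ fixed.

Call a (user, message) pair an \emph{item}, and let $\rvs$ be the random
set of transmitted items. A code assigns a binary array of length $L$ to
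each of the $NM$ items. Inactive users send only ``0''s, so the receiver
sees the positionwise OR of the arrays of the items in $\rvs$. Decoding
is correct if it returns $\rvs$ exactly.

\begin{defn}
A cost $\Omega$ is feasible if some sequence of codes of length at most
$\Omega N_a\log N$ has error probability tending to zero. The message
transmission cost $\Omega_m$ is the infimum of the feasible costs. The
activity recognition cost $\Omega_a$ is its value for $M=1$.
\end{defn}

Set $a=\lceil N_a+N_a^{2/3}\rceil$ and $b=N_a-N_a^{2/3}$, both of which
are $(1+o(1))N_a$. The binomial variable $|\rvs|$ has mean $N_a$ and
variance at most $N_a$, so Chebyshev's inequality gives
\begin{equation}
\label{eqn:size}
\Pr\big[\,|\rvs|\notin[b,a]\,\big]\le N_a^{-1/3}.
\end{equation}

\section{Preliminary of Partitioned Bloom Filters}
\label{sec:filter}

Divide an array of length $L=KQ$ into $K$ segments, each of length
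\[
Q=\lceil a/\ln2\rceil+1 .
\]
The codeword of an item has a single ``1'' in each segment. Its position
is uniformly random, independently for all items and segments. A set
$\cS$ of items \emph{covers} an item $x$ if every ``1'' of the codeword
of $x$ is also a ``1'' in the OR of the codewords of $\cS$. In
particular, $\cS$ covers its own members.

\begin{lem}
\label{lem:halving}
({\bf Halving property}) A fixed set $\cS$ of at most $a$ items covers a
fixed item $x\notin\cS$ with probability at most $2^{-K}$.
\end{lem}
{\it Proof:} In a given segment, all members of $\cS$ miss the position
of $x$ with probability
\begin{equation}
\label{eqn:half}
\Big(1-\frac1Q\Big)^{|\cS|}\ge\Big(1+\frac1{Q-1}\Big)^{-a}
\ge e^{-a/(Q-1)}\ge\frac12 .
\end{equation}
For $x$ to be covered, this must fail in each of the $K$ independent
segments. $\Box$

\section{OR Many-access Channels Revisited}
\label{sec:main}

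The following is the scaling law of \cite[Props.~3 and~4]{zhang}.

\begin{prop}
\label{prop:main}
Under (\ref{eqn:regime}), for all $0<\beta<1$ and $\gamma\ge0$,
\[
1-\beta+\gamma\le\Omega_m\le(1+\gamma)/\ln2 .
\]
In particular, $1-\beta\le\Omega_a\le1/\ln2$.
\end{prop}
{\it Proof:} For the upper bound, use the codewords of Section
\ref{sec:filter} with $K=\lceil\log(NM\log N)\rceil$, and let the
receiver output all covered items. It errs only if an item outside $\rvs$
is covered. By (\ref{eqn:size}), Lemma \ref{lem:halving} and the union
bound,
\begin{equation}
\label{eqn:direct}
\Pr[\mathrm{error}]\le N_a^{-1/3}+NM2^{-K}\to0 .
\end{equation}
Some fixed codebook does at least as well as this average, and its length
is
\[
KQ=\Big(\frac{1+\gamma}{\ln2}+o(1)\Big)N_a\log N .
\]

For the lower bound, fix any code of length $L$ and any decoder. There
are $2^L$ possible received arrays, so at most $2^L$ values of $\rvs$ are
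decoded correctly. A value with $k$ items has probability at most
$(N_a/(NM))^k$. Separating off the values with $k<b$ by
(\ref{eqn:size}), we get
\begin{equation}
\label{eqn:converse}
\Pr[\mathrm{correct}]\le N_a^{-1/3}+2^L\Big(\frac{N_a}{NM}\Big)^{b}.
\end{equation}
Since $b\log(NM/N_a)=(1-\beta+\gamma+o(1))N_a\log N$, this tends to zero
whenever $L\le\Omega N_a\log N$ with $\Omega<1-\beta+\gamma$.

Taking $M=1$ and $\gamma=0$ gives the bounds on $\Omega_a$. $\Box$

\medskip
It is instructive to see where the work in \cite{zhang,ajs,jas} has gone.
There, all $K$ hashes of an item probe one common array, of random weight
$\mathsf W$, so the false alarm probability is $\E[(\mathsf W/L)^K]$.
Jensen's inequality bounds this from below by $(\E\mathsf W/L)^K$, which
is the wrong direction, and concentration of $\mathsf W$ is brought in
for that reason. With separate segments, the $K$th power becomes a
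product of independent factors and the mean suffices. Moreover, decoding
items removes the distinction between a wrong user and a wrong message.
The two phases of \cite{zhang}, their joint error formula and the
balancing of their lengths are then no longer needed.

The ingredients have the following origins. The partitioned filter is due
to Mullin \cite{mullin}, and the formula behind Lemma \ref{lem:halving}
can be found in \cite[Sec.~3.4]{almeida}. As a code, it is the
Kautz--Singleton concatenation \cite{kautz} with a random outer code, an
ensemble also used for zero-error superimposed codes \cite{zeisel}. The
decoder is known in group testing as COMP \cite{chan}, and the use of
group testing to carry data along with identities is discussed in
\cite{inan}. Closest to (\ref{eqn:direct}) is a finite-length bound for
the same ensemble in \cite[Thm.~1]{lancho}. That bound is expressed
through the occupancy distribution and Stirling numbers, and our union
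bound is a relaxation of it. Finally, (\ref{eqn:converse}) is the usual
counting bound (see \cite{baldassini}) adapted to random activity; in
\cite{zhang} the lower bound is sketched through entropy.

\section{Variants of the Coding Scheme}
\label{sec:variants}

Prop.~\ref{prop:main} places no restriction on the codewords, but the
proof in \cite{zhang} uses ordinary Bloom filters \cite{bloom}, in which
each of the $K$ independent hashes of an item is uniform over all $L$
positions. The halving property holds for these too. Bounds of this kind
are known \cite{goel}, and here is a direct argument.

\begin{lem}
\label{lem:ordinary}
({\bf Halving without segments}) Lemma \ref{lem:halving} holds for
independent ordinary Bloom filters whenever $L\ge K+(a+1)K/\ln2$.
\end{lem}
{\it Proof:} Reveal the hashes of $x$ one at a time, and after each,
reveal which of the at most $aK$ hashes of $\cS$ coincide with it. Before
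any step, some number $r\le K-1$ of distinct positions have been
inspected. The hashes of $\cS$ not yet located are conditionally
independent and uniform over the other $L-r$ positions. Thus, whatever
has been revealed, the next hash of $x$ lands on a ``0'' with probability
at least
\[
\Big(1-\frac rL\Big)\Big(1-\frac1{L-r}\Big)^{aK}
\ge\exp\Big(-\frac{K+aK}{L-K}\Big)\ge\frac12 ,
\]
where we used $1-t\ge e^{-t/(1-t)}$ for $0\le t<1$. So all $K$ hashes
land on ``1''s with probability at most $2^{-K}$. $\Box$

\medskip
The required length is $(1+o(1))KQ$, so the proof of
Prop.~\ref{prop:main} applies equally to ordinary Bloom filters.

We next return to partitioned filters and use the ``definite defectives''
decoder of \cite{abj}. Independence of the segments then replaces the sum
$1+\gamma=\beta+(1-\beta+\gamma)$ by its larger term.

\begin{prop}
\label{prop:dd}
Under (\ref{eqn:regime}), for all $0<\beta<1$ and $\gamma\ge0$,
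\[
\Omega_m\le\max\{\beta,\,1-\beta+\gamma\}/\ln2 .
\]
\end{prop}
{\it Proof:} The receiver outputs each covered item that has a ``1''
shared with no other covered item. A covered item outside $\rvs$ shares
every ``1'' with a member of $\rvs$, so it is never output. It remains to
bound the probability of missing a member of $\rvs$.

Fix $\rvs=\cS$ with $k=|\cS|\in[b,a]$, and let $\mathsf G$ count the
covered items outside $\cS$. By Lemma \ref{lem:halving} and Markov's
inequality,
\begin{equation}
\label{eqn:markov}
\Pr[\mathsf G>k/K]\le(KNM/k)\,2^{-K}.
\end{equation}
Let $\mathsf W_j$ be the number of positions that $\cS$ occupies in
segment $j$. For $x\in\cS$, let $\mathsf I_{x,j}$ be the indicator that
no other member of $\cS$ takes the position of $x$ in that segment. Then
\begin{equation}
\label{eqn:means}
\E[1-\mathsf I_{x,j}]\le\frac12,\qquad
\E\Big[\frac{\mathsf I_{x,j}}{\mathsf W_j}\Big]\le\frac1k .
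\end{equation}
The first bound follows from (\ref{eqn:half}). The second follows from
$\sum_{x\in\cS}\mathsf I_{x,j}\le\mathsf W_j$ and symmetry in $x$.

Condition on the codewords of $\cS$ and on which other items are covered.
The positions of those $\mathsf G$ items are then independent, and in
segment $j$ they are uniform over the $\mathsf W_j$ occupied positions.
Item $x$ is missed only if it shares its position in every segment, which
has conditional probability at most
\[
\prod_{j=1}^K\Big(1-\mathsf I_{x,j}
+\mathsf G\,\frac{\mathsf I_{x,j}}{\mathsf W_j}\Big).
\]
On the event $\mathsf G\le k/K$, bound $\mathsf G$ by $k/K$. The
resulting factors are nonnegative and, unconditionally, independent.
Taking expectations and using (\ref{eqn:means}),
\[
\Pr[x\text{ missed},\ \mathsf G\le k/K]
\le\Big(\frac12+\frac1K\Big)^K\le e^2\,2^{-K}.
\]
Summing over $x\in\cS$ and adding (\ref{eqn:markov}) and
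(\ref{eqn:size}) gives
\[
\Pr[\mathrm{error}]\le N_a^{-1/3}+\big(KNM/b+e^2a\big)2^{-K}.
\]
For any fixed $\epsilon>0$, this tends to zero with
$K=\lceil(\max\{\beta,1-\beta+\gamma\}+\epsilon)\log N\rceil$. Since
$L=KQ$, the claim follows. $\Box$

\medskip
This constant is the one given by \cite[Thm.~3]{jas} for group testing
with $NM$ items and $N_a$ defectives. The proof there combines
McDiarmid's inequality with a chain of conditional distributions, whose
place is taken here by the two means in (\ref{eqn:means}). We make no
claim of optimality; the exact constant for group testing was found in
\cite{coja} by much longer arguments.

Lastly, the two phases in \cite{zhang} also save computation
\cite[Prop.~5]{zhang}. Their idea of screening users before messages fits
into our scheme at no cost in length.

\begin{prop}
\label{prop:complexity}
Under (\ref{eqn:regime}), the upper bound of Prop.~\ref{prop:main} is
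achieved by a random code in which each active user evaluates $O(\log N)$
hashes and the receiver evaluates, on average,
$O(\max\{1,N^{\beta+\gamma-1}\})$ hashes per user.
\end{prop}
{\it Proof:} Keep $K$ and $Q$ as in Prop.~\ref{prop:main}, but let all
items of a user share their positions in the first
$K_1=\lfloor\log(N/a)\rfloor$ segments. Fix $\rvs$ with $|\rvs|\le a$.
Lemma \ref{lem:halving} applies to all $K$ segments for an item of an
inactive user, and to the last $K-K_1$ segments for an unsent item of an
active user. So (\ref{eqn:direct}) gains only the term
$aM2^{K_1-K}\le NM2^{-K}$.

The receiver tests each user's shared prefix and, if it passes, the $M$
suffixes, ending each test at the first ``0''. By (\ref{eqn:half}), an
unsent prefix or suffix takes at most two hashes on average. Hence an
inactive user costs at most $2+2M2^{-K_1}\le2+4aM/N$ hashes on average,
and an active user at most $K+2M$. The average per user is at most
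$2+aK/N+6aM/N$, which has the stated order. The event $|\rvs|>a$ adds
$o(1)$: it costs at most $MK$ hashes per user, and its probability is at
most $\exp(-N_a^{1/3}/3)$ by the Chernoff bound. $\Box$

\end{document}
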